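# Choosing *k* in the *k*th power expectile regression by minimizing the estimated variance

Claude

*Autonomous unpublished manuscript*

**Abstract**
The power in the $k$th power expectile regression can be chosen by minimizing the trace of the plug-in sandwich variance over a grid. We determine what this rule does as the grid is refined. We work in a linear model of fixed dimension, with bounded regressors and independent errors that have a bounded, continuous, positive density and more than two moments. The level is a smooth nonrandom function of $k$, under which the target either stays fixed or moves with nonzero speed. On a grid of spacing $1/m$ in $[a,2]$, $1<a<2$, the criterion is uniformly consistent if and only if $m=o(n^{(a-1)/(2-a)}\log n)$. On polynomially fine grids and on the continuum, its lower envelope converges to the true criterion multiplied by an explicit step function. For a fixed target and a continuous search, the steps lie among $4/3,6/5,8/7,\ldots$. If a polynomially fine grid covers all of $(1,2]$, the selected power tends to 1 and the coverage of Wald intervals tends to zero. We also find how many residuals must be deleted to repair the rule.

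**Keywords** Asymptotic variance · The $k$th power expectile · Selection of the power · Small residuals · Uniform consistency

## 1 Introduction

Let the observations follow the linear model

$$y_i=x_i'\beta_0+\varepsilon_i,\qquad i=1,\ldots,n, \tag{1}$$

with $\beta_0\in R^p$. The $k$th power expectile regression fits it with the loss

$$Q_{\tau,k}(u)=|\tau-1(u<0)|\,|u|^k,\qquad 0<\tau<1,\quad 1<k\le 2 .$$

The endpoints $k=1$ and $k=2$ give the regression quantiles of Koenker and Bassett (1978) and the regression expectiles of Newey and Powell (1987). Intermediate powers appear in Efron (1991), Chen (1996) and, for $\tau=1/2$, Arcones (1996). Jiang et al. (2021) studied the regression estimator systematically, and Lin et al. (2024) extended its asymptotic normality to all $k\in(1,2]$.

One attraction of $k>1$ is that the asymptotic variance has a plug-in estimator that needs no density estimate. Its consistency at a fixed $k$ is Theorem 5 of Jiang et al. (2021). In their Sect. 6, they propose to choose $k$ by minimizing the trace of this estimator over a grid $\{1+i/n\}$, and in their Sect. 7 they recommend a dense grid for finding the optimal power. We ask whether refining the grid does lead to the optimal power, and where it leads if it does not.

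Minimizing an estimated variance is an old way of tuning an estimator; Jaeckel (1971) used it for trimmed means. For the symmetric power loss, Money et al. (1982) studied the choice of the power, and Lai and Lee (2008) selected it by the $m$ out of $n$ bootstrap. Kao et al. (2024) used an estimated variance to select a power in the symmetric location problem. Their powers are at least 2, so the second derivative of the loss is bounded near zero. For $k<2$ it is unbounded, and the instability caused by residuals near zero has been noticed; see Atanane et al. (2026). We know of no result on how these residuals affect the variance estimator as a function of $k$.

The mechanism can be described informally. Put

$$g(k)=\frac{k-1}{2-k}.$$

A residual smaller than $n^{-1-g(k)}$ dominates the estimated Hessian in one direction and removes that direction from the estimated variance. At a given $k$, the chance of $j$ such residuals is about $n^{-jg(k)}$, which is negligible. A grid with $m$ points, however, makes $m$ attempts. The attempts are dependent: when the target is fixed, the fitted hyperplane crosses only about $\sqrt n$ observations as $k$ varies, and each crossing supplies one small residual. This suggests that $j$ directions can be removed near $k$ when both $mn^{-jg(k)}$ and $n^{1/2-(j-1)g(k)}$ are large.

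We prove that this count is correct. Theorem 1 gives the exact grid size at which uniform consistency fails. Theorem 2 gives the limit of the minimized criterion beyond that size. Theorem 3 treats the case in which the reported variance tends to zero, and Theorem 4 gives two repairs. The proofs use the standard tools of deleted residuals and second moments. The main step is a bound for the joint probability of small residuals at two different powers, which needs no local limit theorem.

Section 2 defines the criterion, and Sect. 3 contains its large sample properties. Section 4 gives the repaired rules, Sect. 5 an example, and Sect. 6 the conclusion. The proofs are in Sect. 7. The letters $c$ and $C$ denote positive constants that may change between occurrences.

## 2 The variance criterion

Let $\tau(k)$ be the level used with the power $k$. Write

$$\psi_k(u)=|\tau(k)-1(u<0)|\,|u|^{k-1}\operatorname{sgn}u,\qquad \phi_k(u)=(k-1)|\tau(k)-1(u<0)|\,|u|^{k-2},$$

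so that $\phi_k$ is the derivative of $\psi_k$. Let $\widehat\beta(k)$ minimize $\sum_iQ_{\tau(k),k}(y_i-x_i'b)$, and put $\widehat u_i(k)=y_i-x_i'\widehat\beta(k)$.

The target is $\beta(k)=\beta_0+\mu(k)e_1$, where $e_1$ is the first unit vector and $\mu(k)$ solves $E\psi_k(\varepsilon-\mu(k))=0$. With $\Sigma=E(x_ix_i')$, define

$$A(k)=E\phi_k(\varepsilon-\mu(k)),\qquad J(k)=A(k)\Sigma,\qquad K(k)=E\{\psi_k(\varepsilon-\mu(k))^2\}\Sigma .$$

The asymptotic variance is $V(k)=J^{-1}KJ^{-1}=\sigma^2(k)\Sigma^{-1}$. Under the assumptions below, these quantities extend continuously to $k=1$, where they are those of the quantile regression.

The plug-in estimators are

$$\widehat J(k)=\frac1n\sum_i\phi_k(\widehat u_i(k))x_ix_i',\qquad \widehat K(k)=\frac1n\sum_i\psi_k(\widehat u_i(k))^2x_ix_i',\qquad \widehat V(k)=\widehat J^{-1}\widehat K\widehat J^{-1}.$$

If a residual is zero and $k<2$, then $\widehat J^{-1}$ means the limit as the corresponding weight tends to infinity.

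The search set is either $G_n=\{1+i/m_n:1\le i\le m_n\}$ or $G_n=(1,2]$. In the second case we write $m_n=\infty$. Put $G_n[a,\bar a]=G_n\cap[a,\bar a]$. The selected power $\widehat k$ is any minimizer of $\operatorname{tr}\widehat V(k)$ over the part of $G_n$ under consideration.

To describe the loss of $j$ directions, let $\mathcal X$ be the support of $x_i$ and define

$$T_j=\inf\Big\{\operatorname{tr}\Big(\Sigma+\sum_{l=1}^jw_l\xi_l\xi_l'\Big)^{-1}:\ w_l\ge0,\ \xi_l\in\mathcal X\Big\}. \tag{2}$$

We show in Sect. 7 that $\operatorname{tr}\Sigma^{-1}=T_0>T_1>\cdots>T_p=0$. In particular, $\operatorname{tr}V(k)=\sigma^2(k)T_0$.

## 3 Large sample properties of the criterion

**Assumption 1** The pairs $(x_i,\varepsilon_i)$ are i.i.d. and $p$ is fixed. The vector $x_i$ is bounded, its first component is 1, and $\Sigma$ is nonsingular.

**Assumption 2** The error $\varepsilon_i$ is independent of $x_i$ and has a bounded, continuous, positive density $f$. Moreover, $E|\varepsilon_i|^{2+\delta}<\infty$ for some $\delta>0$.

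**Assumption 3** The function $\tau:[1,2]\to(0,1)$ is nonrandom and twice continuously differentiable, and one of the following holds.

- *Fixed target:* $\mu(k)$ is constant. We then put $\kappa=1/2$.
- *Moving target:* the derivative of $\mu(k)$ has no zero in $(1,2)$. We then put $\kappa=1$.

**Assumption 4** $\log m_n/\log n\to\gamma\in(0,\infty]$. The case $m_n=\infty$ is included.

**Remark 1** Every power estimates the same quantile $\mu$ of the error when

$$\tau(k)=E\{1(\varepsilon<\mu)|\varepsilon-\mu|^{k-1}\}\big/E|\varepsilon-\mu|^{k-1}.$$

This function is twice continuously differentiable by Assumption 2. It is the matching used for the efficiency comparisons in Sect. 5.1 of Jiang et al. (2021). The target is also fixed when the errors are symmetric and $\tau\equiv1/2$. Step (ii) of the procedure in their Sect. 6 estimates the level from the same sample. Such random levels are not covered here.

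**Theorem 1** *Let Assumptions 1–3 hold and $1<a<2$. Then*

$$\sup_{k\in G_n[a,2]}|\operatorname{tr}\widehat V(k)-\operatorname{tr}V(k)|\xrightarrow{P}0\quad\text{if and only if}\quad m_n=o\big(n^{g(a)}\log n\big).$$

*The same condition is necessary and sufficient for $\sup_{k\in G_n[a,2]}|\widehat J(k)-J(k)|\xrightarrow{P}0$.*

**Remark 2** A fixed finite grid, as in the numerical work of Jiang et al. (2021), satisfies the condition. A grid with $m_n=n$ satisfies it exactly when $a\ge3/2$. A continuous search never does.

Under Assumption 4, define

$$\theta_1=\gamma,\qquad \theta_j=\min\Big\{\frac\gamma j,\frac\kappa{j-1}\Big\}\ \ (j\ge2),\qquad k_j=1+\frac{\theta_j}{1+\theta_j},$$

with $k_1=2$ if $\gamma=\infty$. Thus $g(k_j)=\theta_j$, and $k_j$ decreases to 1. Put

$$\nu(k)=\#\{j\ge1:k\le k_j\},\qquad \Gamma(k)=\sigma^2(k)\,T_{\nu(k)} .$$

**Theorem 2** *Let Assumptions 1–4 hold. Let $1<a<\bar a\le2$, where $a$ is not one of the $k_j$. Then*

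$$\min_{k\in G_n[a,\bar a]}\operatorname{tr}\widehat V(k)\xrightarrow{P}\min_{k\in[a,\bar a]}\Gamma(k).$$

*The distance from $\widehat k$ to the set of minimizers of $\Gamma$ on $[a,\bar a]$ tends to zero in probability.*

Since the interval can be arbitrarily short, $\Gamma$ is the limiting lower envelope of the criterion. Table 1 lists the break points in four cases.

**Table 1** Break points $k_j$

| Target | Search | $k_1$ | $k_2$ | $k_3$ | $k_j$, $j\ge2$ |
|---|---|---|---|---|---|
| Fixed | $m_n=n$ | 3/2 | 4/3 | 6/5 | $2j/(2j-1)$ |
| Fixed | Continuous | 2 | 4/3 | 6/5 | $2j/(2j-1)$ |
| Moving | $m_n=n$ | 3/2 | 4/3 | 5/4 | $(j+2)/(j+1)$ |
| Moving | Continuous | 2 | 3/2 | 4/3 | $(j+1)/j$ |

**Remark 3** Suppose that $p\ge2$, the target is fixed, and the search is continuous on $[a,2]$ with $a>4/3$. Then $\Gamma=\sigma^2T_1$. The rule finds the best power, but the reported trace is too small by the factor $T_1/T_0$.

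For $k\le k_p$, the function $\Gamma$ vanishes and no longer identifies the selected power. The next theorem covers this case.

**Theorem 3** *Let Assumptions 1–4 hold.*

(i) *Suppose that $\theta_p<\infty$ and $1<a<k_p$, and let $\widehat k$ be selected from $G_n[a,2]$. Then*

$$\widehat k\xrightarrow{P}a,\qquad \frac{\log\operatorname{tr}\widehat V(\widehat k)}{\log n}\xrightarrow{P}-2\Big(\frac{\theta_p}{g(a)}-1\Big).$$

(ii) *Suppose that $\gamma<\infty$, and let $\widehat k$ be selected from all of $G_n$. Then $\widehat k\xrightarrow{P}1$, and $n^L\operatorname{tr}\widehat V(\widehat k)\xrightarrow{P}0$ for every $L$.*

*In these two cases, $\sqrt n(\widehat\beta(\widehat k)-\beta(\widehat k))$ converges in distribution to $N(0,V(a))$ and $N(0,V(1))$, respectively. For each $w\ne0$, the Wald interval for $w'\beta(\widehat k)$ based on $\widehat V(\widehat k)$, at any fixed nominal level, has coverage tending to zero.*

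**Remark 4** The slopes in $\beta(\widehat k)$ are the true slopes. In case (ii), the rule has the efficiency of the quantile regression for every error law allowed by Assumption 2, including the normal law.

## 4 Two consistent methods of choosing *k*

Let $\widehat J_d(k)$ be $\widehat J(k)$ without the terms of the $d$ smallest absolute residuals. The regression itself is not refitted. Alternatively, replace the derivative by a difference quotient:

$$\widetilde J(k)=\frac1{2nh_n}\sum_i\{\psi_k(\widehat u_i(k)+h_n)-\psi_k(\widehat u_i(k)-h_n)\}x_ix_i' .$$

The second device is classical; see Newey and McFadden (1994, Sect. 7.3). At $k=1$ it is the kernel estimator of Powell (1991). We include it because it works on the whole range of powers.

**Theorem 4** *Let Assumptions 1–3 hold.*

(i) *Let Assumption 4 also hold, and fix $d\ge0$ and $1<a<2$. If $a>k_{d+1}$, then $\sup_{G_n[a,2]}|\widehat J_d-J|\xrightarrow{P}0$. If $a<k_{d+1}$, then $\sup_{G_n[a,2]}|\widehat J_d|\xrightarrow{P}\infty$.*

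(ii) *If $h_n\to0$ and $\sqrt n\,h_n\to\infty$, then $\sup_{1<k\le2}|\widetilde J-J|\xrightarrow{P}0$.*

(iii) *In either consistent case, use the new estimator in place of $\widehat J$, and let $\widetilde k$ minimize the resulting trace up to $o_P(1)$. Suppose that $m_n\to\infty$ and that $\sigma^2$ has a unique minimizer $k^\circ$ on the closure of the range searched. Then $\widetilde k\xrightarrow{P}k^\circ$ and*

$$\sqrt n\big(\widehat\beta(\widetilde k)-\beta(\widetilde k)\big)\xrightarrow{D}N(0,V(k^\circ)),$$

*and the reported variance converges in probability to $V(k^\circ)$.*

**Remark 5** For a fixed target and a continuous search, deleting one residual suffices when $a>4/3$, and deleting two suffices when $a>6/5$. In general, the threshold for $d$ deletions is $1+1/(2d+1)$. It depends neither on $p$ nor on the error law.

## 5 An example

Take the design of Sect. 5.2 of Jiang et al. (2021), in which $x_i=(1,X_i)'$ and $X_i$ is uniform on $[-1,1]$. Then $\Sigma^{-1}=\operatorname{diag}(1,3)$, and

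$$T_0=4,\qquad T_1=4-\max_{|t|\le1}\frac{1+9t^2}{1+3t^2}=\frac32,\qquad T_2=0 .$$

Let the errors be standard normal, and take $\tau\equiv1/2$ and $m_n=n$. Here $\sigma^2(k)=E|\varepsilon|^{2k-2}/(E|\varepsilon|^k)^2$ decreases from $\pi/2$ to 1, so the best power is 2. The limiting envelope is

$$\Gamma(k)=\begin{cases}0, & 1<k\le4/3,\\ 1.5\,\sigma^2(k), & 4/3<k\le3/2,\\ 4\,\sigma^2(k), & 3/2<k\le2.\end{cases}$$

A search over $[1.6,2]$ gives $\widehat k\to2$ and the correct trace 4. A search over $[1.4,2]$ gives $\widehat k\to3/2$, with a reported trace tending to about 1.62 while the true trace is about 4.31. A search over $[1.2,2]$ gives $\widehat k\to1.2$ and a reported trace of $n^{-2+o_P(1)}$.

## 6 Conclusion

Under Assumptions 1–3, the plug-in variance is consistent at each fixed power, but a fine search finds the exceptional powers at which it is too small. We have determined when this begins, how many directions are lost, and which power is selected. The results are asymptotic and concern homoscedastic models of fixed dimension. Levels estimated from the same sample and the behaviour at $a=k_j$ in Theorems 2 and 4 are left open.

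## 7 Proofs

Fix a lower bound $a\in(1,2)$ for the powers; constants may depend on $a$ and on a fixed integer $j$. A dot denotes differentiation with respect to the power. We abbreviate "with probability tending to one" to w.h.p., and use outer probabilities where necessary.

Let $\mathcal B$ be a closed ball containing all points within distance 2 of the curve $\beta(\cdot)$. Write

$$u_i(b)=y_i-x_i'b,\qquad S_k(b)=\sum_ix_i\psi_k(u_i(b)),\qquad t_n=\frac1{n\log n}.$$

Thus $S_k(\widehat\beta(k))=0$. Let $|\widehat u(k)|_{(j)}$ be the $j$th smallest absolute residual.

A superscript $I$ means that the observations in the set $I$, of size $j$, are deleted. For $i\in I$, put $v_i^I(k)=u_i(\widehat\beta^I(k))$. The estimator $\widehat\beta^I$ is independent of the observations in $I$.

We use two elementary inequalities:

$$|\psi_k(u_1)-\psi_k(u_2)|\le2|u_1|^{k-2}|u_1-u_2|, \tag{3}$$

$$\max_{i\in I}|\widehat u_i(k)|\le C\max_{i\in I}|v_i^I(k)|. \tag{4}$$

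For (3), reduce to $|u_1|=1$ by homogeneity. For (4), note that $\widehat\beta$ minimizes the total loss and $\widehat\beta^I$ minimizes the loss outside $I$. Hence the loss on $I$ is no larger at $\widehat\beta$ than at $\widehat\beta^I$.

The function $M_k(t)=E\psi_k(\varepsilon-t)$ has derivative $-\int\phi_k(u)f(t+u)\,du$. This derivative is negative and jointly continuous on $[1,2]\times R$, with value $-f(t)$ at $k=1$. Indeed, $\phi_k(u)\,du$ restricted to $[-1,1]$ is a probability measure that concentrates at zero as $k\downarrow1$, and $\phi_k\le k-1$ elsewhere. Consequently, $\mu$, $A$ and $\sigma^2$ are continuous on $[1,2]$, and $\mu$ is continuously differentiable on $(1,2]$.

**Lemma 1** *For a bounded measurable function $h$, the classes*

$$\{h(x)\psi_k(y-x'b):k\in[1,2],\,b\in\mathcal B\},\qquad\{h(x)\dot\psi_k(y-x'b):k\in[a,2],\,b\in\mathcal B\}$$

*are Donsker, and their members are $L^2$-continuous in $(k,b)$. Uniformly in $k\in(1,2]$, we have $\widehat K(k)=K(k)+o_P(1)$ and*

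$$\sqrt n(\widehat\beta(k)-\beta(k))=J(k)^{-1}n^{-1/2}\sum_ix_i\psi_k(\varepsilon_i-\mu(k))+o_P(1). \tag{5}$$

*If $\widetilde k\xrightarrow{P}k^\circ\in[1,2]$, then $\sqrt n(\widehat\beta(\widetilde k)-\beta(\widetilde k))\xrightarrow{D}N(0,V(k^\circ))$.*

*Proof* A class with finite $L^1$ bracketing numbers is Glivenko–Cantelli, and one with polynomial $L^2$ bracketing numbers is Donsker (van der Vaart 1998, Theorems 19.4 and 19.5).

We have $\dot\psi_k(u)=\dot\tau(k)|u|^{k-1}+\psi_k(u)\log|u|$. Its absolute value is at most $\Psi(u)=C(1+|u|)(1+|\log|u||)$. If $(s,b_1)$ is within $\rho\le1$ of $(k,b)$ and $u=y-x'b$, monotonicity places $\psi_s(y-x'b_1)$ between the two functions

$$\psi_k(u\pm C\rho)\pm\rho\Psi(u\pm C\rho).$$

The difference $\psi_k(u+C\rho)-\psi_k(u-C\rho)$ is nonnegative, bounded, and has mean $O(\rho)$. So the bracket has $L^2$ size $O(\rho^{1/2})$. The members of the second class are Hölder continuous in $(k,b)$ of order $(a-1)/2$, with the square integrable constant $C(1+|\varepsilon|)^{1+\delta/2}$. Both classes therefore have polynomial bracketing numbers and are $L^2$-continuous.

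Uniformly in $k$,

$$n^{-1}ES_k(b)=-J(k)(b-\beta(k))+o(|b-\beta(k)|),$$

and $\sup|S_k(b)-ES_k(b)|=O_P(\sqrt n)$. For large $R$, with probability close to one, $(b-\beta(k))'S_k(b)<0$ on all the spheres $|b-\beta(k)|=R/\sqrt n$. By convexity, $\widehat\beta(k)$ lies inside its sphere. Asymptotic equicontinuity now gives (5) and the statement about $\widetilde k$. The $L^2$ brackets yield $L^1$ brackets for the squares, which gives the statement about $\widehat K$. □

**Lemma 2** *There are events $\Omega_n$, with $P(\Omega_n)\to1$, on which*

$$\lambda_{\min}\Big(\sum_ix_ix_i'1(|\varepsilon_i|\le1)\Big)\ge cn, \tag{6}$$

$$\#\{i:|u_i(b)|\le t\}\le C(nt+\log n)\quad\text{for all }b\in\mathcal B,\ t>0, \tag{7}$$

$$|\widehat\beta(k)-\beta(k)|\le n^{-1/2}\log n,\qquad|\dot S_s(\widehat\beta(k))|\le n^\kappa\log n\quad\text{for all }k,s\in[a,2]. \tag{8}$$

*Suppose that a sample satisfies (6), that $k\in[a,2]$, and that $b$ is within distance 1 of the curve $\beta(\cdot)$. If $|S_k(b)|/n$ is smaller than a suitable constant, then*

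$$|\widehat\beta(k)-b|\le C|S_k(b)|/n. \tag{9}$$

*This remains true after $j$ observations are deleted.*

*Proof* The law of large numbers gives (6). For (7), apply the Chernoff bound to dyadic $t\in[1/n,1]$ and to $b$ in a $1/n$-net of $\mathcal B$. The counts are binomial with mean $O(nt)$. Boundedness of $x_i$ and monotonicity in $t$ extend the bound to all $b$ and $t$.

By Lemma 1, $\dot S_s(b)=E\dot S_s(b)+O_P(\sqrt n)$ uniformly. This gives (8) for a moving target. For a fixed target, $\dot M_s(\mu)=0$. Also, $\dot M_s(t)$ has a derivative in $t$ that is jointly continuous in $(s,t)$, because $|\dot\phi_s(u)|\le C|u|^{s-2}(1+|\log|u||)$. Hence $|E\dot S_s(b)|\le Cn|b-\beta(s)|$, and (8) follows from (5).

On a bounded interval, every chord of $\psi_k$ has slope at least $c$. So (6) implies

$$(b_1-b)'\{S_k(b)-S_k(b_1)\}\ge cn|b_1-b|^2,\qquad b,b_1\in\mathcal B.$$

Thus $(b_1-b)'S_k(b_1)<0$ on any sphere about $b$ whose radius lies in $(|S_k(b)|/(cn),1]$, and convexity gives (9). Deleting $j$ observations changes only the constant in (6). □

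**Lemma 3** *Let $d_i$ be the slope of the chord of $\psi_k$ between $u_i(b_1)$ and $u_i(b_2)$, with $d_i=\phi_k(u_i(b_1))$ if these points coincide. If $\epsilon_n\to0$, then*

$$\frac1n\sum_{i:\,|u_i(b_1)|\ge t_n}d_ix_ix_i'=J(k)+o_P(1),$$

*uniformly over $k\in[a,2]$ and over $b_1,b_2$ within $\epsilon_n$ of $\beta(k)$.*

*Proof* Summing (7) over dyadic shells gives, on $\Omega_n$, for $b\in\mathcal B$ and $\rho\le1$,

$$\frac1n\sum_{i:\,t_n\le|u_i(b)|\le\rho}|u_i(b)|^{k-2}\le C\rho^{a-1}+Cn^{1-a}\log^3n. \tag{10}$$

Take a continuous function $\chi$, with values in $[0,1]$, that equals 0 on $[-\rho/2,\rho/2]$ and 1 outside $[-\rho,\rho]$. By (3) and (10), inserting the factor $\chi(u_i(b_1))$ changes the average by at most $C\rho^{a-1}+o(1)$.

In the remaining terms, $d_i=\phi_k(u_i(b_1))+O(\epsilon_n)$. The functions $(\chi\phi_k)(u_i(b))x_ix_i'$ are bounded and continuous in the compact parameter $(k,b)$, so they obey a uniform law of large numbers. At $b=\beta(k)$, their mean is within $C\rho^{a-1}$ of $J(k)$. Let $n\to\infty$ and then $\rho\to0$. □

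Define

$$W(k)=\frac1{nA(k)}\sum_{i:\,|\widehat u_i(k)|<t_n}\phi_k(\widehat u_i(k))x_ix_i',\qquad\Phi(W)=\operatorname{tr}\{(\Sigma+W)^{-1}\Sigma(\Sigma+W)^{-1}\}.$$

On $\Omega_n$, the sum has at most $C\log n$ terms. The map $H\mapsto H^{-1}$ is bounded and Lipschitz on $\{H\ge c\,\mathrm{Id}\}$, so $\Phi$ is Lipschitz on the positive semidefinite matrices. Lemmas 1 and 3 then give, uniformly in $k\in[a,2]$,

$$\widehat J(k)=J(k)+A(k)W(k)+o_P(1),\qquad\operatorname{tr}\widehat V(k)=\sigma^2(k)\Phi(W(k))+o_P(1). \tag{11}$$

Infinite weights are covered by passing to the limit. We also have

$$\Phi(W)\le\operatorname{tr}(\Sigma+W_0)^{-1}\quad\text{if }0\le W_0\le W, \tag{12}$$

$$\Phi(W)\ge T_j\quad\text{if }W=\sum_{l=1}^jw_l\xi_l\xi_l'\text{ as in (2)}. \tag{13}$$

Inequality (12) follows from $\Sigma\le\Sigma+W$. For (13), put $\widetilde W=\Sigma^{-1/2}W\Sigma^{-1/2}$ and use $(\mathrm{Id}+\widetilde W)^{-2}\ge\lim_{t\to\infty}(\mathrm{Id}+t\widetilde W)^{-1}$.

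Since $\mathcal X$ spans $R^p$, we have $T_p=0$. For $j<p$, a unit vector orthogonal to $\xi_1,\ldots,\xi_j$ shows that $T_j\ge1/\lambda_{\max}(\Sigma)$. For $W$ as in (13), we have $E|(\Sigma+W)^{-1}x|^2=\Phi(W)\ge T_j$. So some $\xi\in\mathcal X$ has $|(\Sigma+W)^{-1}\xi|^2\ge T_j$. By the Sherman–Morrison formula, adding $\xi\xi'$ lowers the trace in (2) by at least $cT_j$. Hence $T_{j+1}<T_j$.

**Lemma 4** *Let $a_1\in[a,2]$ and $t>0$, and suppose that $z=nt+t^{a_1-1}\le1$. Then*

$$P\big(\Omega_n,\ |\widehat u(a_1)|_{(j)}\le t\big)\le Cz^j, \tag{14}$$

$$P\big(\Omega_n,\ |\widehat u(k)|_{(j)}\le t\text{ for some }k\in G_n[a_1,2]\big)\le C\min\{m_nz^j,\ n^\kappa z^{j-1}\log n\}. \tag{15}$$

*Suppose that $a_1<2$ and that, for some $\theta\in(0,g(a_1))$,*

$$\min\{m_nn^{-j\theta},\ n^{\kappa-(j-1)\theta}\log n\}\to0. \tag{16}$$

*Then, uniformly on $G_n[a_1,2]$, the terms of $W(k)$ other than those of the $j-1$ smallest absolute residuals sum to $o_P(1)$. Under Assumption 4, such a $\theta$ exists if $a_1>k_j$.*

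*Proof* Work on $\Omega_n$. Suppose that $|\widehat u_i(k)|\le t$ for all $i\in I$, where $k\ge a_1$. Let $s\in[a_1,2]$ satisfy $|s-k|\le z/(n^\kappa\log n)$. By (8), $|S_s(\widehat\beta(k))|\le z$. Each term with $i\in I$ is at most $Ct^{a_1-1}$, so $|S_s^I(\widehat\beta(k))|\le Cz$. By (9),

$$|v_i^I(s)|\le t+Cz/n\le Cz/n,\qquad i\in I.$$

For nonrandom $s$ and $I$, the last event has probability at most $(Cz/n)^j$, by independence and the boundedness of $f$. There are at most $n^j$ sets $I$.

Taking $s=k$ gives (14) and, after summing over the grid, the first bound in (15). Taking $s$ in a net with at most $Cn^\kappa z^{-1}\log n$ points gives the second.

For the last part, take $t=n^{-1-\theta}$. Since $\theta<g(a_1)$, the quantity $t^{a_1-2}/n$ is a negative power of $n$. Hence $z\le2n^{-\theta}$, and (15) tends to zero. Residuals with $t<|\widehat u_i(k)|<t_n$ contribute at most $Cn^{-1}t^{a_1-2}\log n=o(1)$ to $W(k)$. If $a_1>k_j$, any $\theta\in(\theta_j,g(a_1))$ satisfies (16). □

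In the next two lemmas, $k_*\in[a,2)$ is fixed and $U_n=[k_*,\,k_*+1/\log n]$.

**Lemma 5** *Let $k\in U_n$ be any nonrandom sequence. Then $|\widehat u(k)|_{(1)}\ge t_n$ w.h.p. Moreover, uniformly in $s\in U_n$,*

$$\widehat\beta(s)-\widehat\beta(k)=n^{\kappa-1}(s-k)\{\zeta_n+o_P(1)\},$$

*where $\zeta_n\xrightarrow{D}\zeta$ and $P(\xi'\zeta=0)=0$ for every $\xi\in\mathcal X$.*

*Proof* The first statement follows from (14). Since $S_s(\widehat\beta(s))=S_k(\widehat\beta(k))=0$, we have

$$\Big(\sum_id_ix_ix_i'\Big)(\widehat\beta(s)-\widehat\beta(k))=\int_k^s\dot S_w(\widehat\beta(s))\,dw,$$

where the $d_i$ are the chord slopes for $b_1=\widehat\beta(k)$ and $b_2=\widehat\beta(s)$. By the first statement and Lemma 3, the matrix on the left is $n\{J(k_*)+o_P(1)\}$.

For a moving target, differentiating $M_k(\mu(k))=0$ gives $\dot M_k(\mu(k))=A(k)\dot\mu(k)$. Hence $n^{-1}\dot S_w(\widehat\beta(s))$ converges uniformly to $J(k_*)e_1\dot\mu(k_*)$. We take $\zeta=\dot\mu(k_*)e_1$, for which $\xi'\zeta=\dot\mu(k_*)\ne0$.

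For a fixed target, put $\eta=E\dot\phi_{k_*}(\varepsilon-\mu)/A(k_*)$. Asymptotic equicontinuity, a first order expansion of $\dot M_w$ at $\mu$, and (5) give, uniformly in $w,s\in U_n$,

$$n^{-1/2}\dot S_w(\widehat\beta(s))=n^{-1/2}\sum_ix_i(\dot\psi_{k_*}-\eta\psi_{k_*})(\varepsilon_i-\mu)+o_P(1).$$

The summands are centred. For $u>0$, the function $\dot\psi_{k_*}-\eta\psi_{k_*}$ equals $u^{k_*-1}\{\tau(k_*)\log u+\text{constant}\}$, so it is not identically zero. Thus $\zeta$ is normal with a nonsingular covariance matrix. □

**Lemma 6** *Let $B_1,\ldots,B_j$ be Borel sets with $\pi_l=P(x\in B_l)>0$. Let $r=r_n>0$ satisfy $nr\to0$ and $n^\kappa(nr)^{j-1}\ge n^\epsilon$ for some $\epsilon>0$. Put $\lambda_n=m_n(nr)^j/\log n$. For $I=\{i_1,\ldots,i_j\}$ and $k\in U_n$, let $F(I,k)$ be the event that:*

(a) *$x_{i_l}\in B_l$ and $|v_{i_l}^I(k)|\le r$ for $l=1,\ldots,j$;*

(b) *$|u_i(\widehat\beta^I(k))|\ge t_n$ for all $i\notin I$;*

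(c) *the sample without $I$ satisfies (6), and $|\widehat\beta^I(s)-\beta(k_*)|\le(\log n)^{-1/2}$ for all $s\in U_n$;*

(d) *$|x_i'(\widehat\beta^I(s)-\widehat\beta^I(k))|\ge n^{\kappa-1}|s-k|/\log n$ for all $i\in I$ and $s\in U_n$.*

*If $\lambda_n\to\infty$, then w.h.p. $F(I,k)$ occurs for some $I$ and some $k\in G_n\cap U_n$. If $\liminf\lambda_n>0$, this happens with probability bounded away from zero.*

*Proof* Thin $G_n$ to an equally spaced set of spacing $1/m$ such that $\lambda=m(nr)^j/\log n$ lies between $\frac12\min(\lambda_n,\log n)$ and $\log n$. The number of its points in $U_n$ is asymptotic to $m/\log n$, which tends to infinity. Split the indices into $j$ disjoint groups of size $\lfloor n/j\rfloor$, and take $i_l$ from the $l$th group. Let $N$ count the resulting pairs $(I,k)$ for which $F(I,k)$ occurs.

*First moment.* Conditions (b)–(d) do not involve $\varepsilon_i$ for $i\in I$. They hold w.h.p., uniformly in $k\in U_n$, by Lemmas 2 and 5 applied to the sample without $I$. For (d), note that $x_i$ is independent of that sample, so $|x_i'\zeta_n|$ is bounded away from zero in probability.

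Under (c), condition (a) puts each $\varepsilon_i$, $i\in I$, in an interval of length $2r$ that lies within $o(1)$ of $\mu(k_*)$. With $f_*=f(\mu(k_*))$, it follows that

$$P(F(I,k))=(1+o(1))(2rf_*)^j\pi_1\cdots\pi_j \tag{17}$$

uniformly. Hence $EN$ is of exact order $\lambda$.

*Joint probabilities.* Fix $(I,k)$ and $(H,s)$, and put $D=I\cup H$. Condition on all regressors and on all errors outside $D$. Let $\mathcal S\subset R^D$ be the set of values of $(\varepsilon_i)_{i\in D}$ for which both events occur. All coordinates of points in $\mathcal S$ lie within $o(1)$ of $\mu(k_*)$.

Take two points of $\mathcal S$, at distance $\Delta$ in the maximum norm, and let $b$ and $\widetilde b$ be the corresponding values of $\widehat\beta^I(k)$. Evaluate $S_k^I$ for the second sample at $b$. It differs from the score of the first sample, which is zero, only through the terms in $D\setminus I$. By (3) and condition (b) for the first sample, its norm is at most $Ct_n^{a-2}\Delta$. By (9) and condition (c) for the second sample,

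$$|\widetilde b-b|\le Cn^{-1}t_n^{a-2}\Delta=o(1)\Delta .$$

By (a), the two points therefore differ by at most $2r+o(1)\Delta$ in each coordinate $i\in I$. The same argument applies to $H$. Thus $\Delta\le2r(1+o(1))$, and $\mathcal S$ lies in a cube with this side length.

Integrating, we obtain uniformly

$$P(F(I,k)\cap F(H,s))\le Cr^{|I\cup H|}. \tag{18}$$

If $I$ and $H$ are disjoint, we obtain the sharper bound

$$P(F(I,k)\cap F(H,s))\le(1+o(1))\{(2rf_*)^j\pi_1\cdots\pi_j\}^2. \tag{19}$$

*Overlapping sets.* If $I=H$ and $k\ne s$, conditions (a) and (d) imply $2r\ge n^{\kappa-1}/(m\log n)$. Since $m\le(nr)^{-j}\log^2n$, this gives $n^\kappa(nr)^{j-1}\le2\log^3n$, which is false for large $n$. These events are therefore disjoint.

Now suppose that $I\ne H$, that they share an index $i$, and that both events occur. The vector $S_s^I(\widehat\beta^H(s))$ is a sum of at most $2j$ bounded terms. By (9), $|\widehat\beta^I(s)-\widehat\beta^H(s)|\le C/n$. Together with (a), this gives

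$$|x_i'(\widehat\beta^I(s)-\widehat\beta^I(k))|\le2r+C/n\le C/n.$$

By (d), $|s-k|\le Cn^{-\kappa}\log n$.

There are $O(n^{2j-l})$ pairs of sets with $l$ common indices, and $(nr)^{2j-l}\le(nr)^{j+1}$ for $1\le l\le j-1$. By (18), their total contribution to $EN^2$ is at most

$$C\frac m{\log n}(1+mn^{-\kappa}\log n)(nr)^{j+1}=C\lambda nr+\frac{C\lambda^2\log^2n}{n^\kappa(nr)^{j-1}}=o(\lambda+\lambda^2).$$

With (17) and (19), we conclude that $EN^2\le(1+o(1))\{EN+(EN)^2\}$. Both assertions follow from $P(N>0)\ge(EN)^2/EN^2$. □

Under Assumption 4, Lemma 6 applies with $\lambda_n\to\infty$ whenever $r=n^{-1-\theta}$ and $0<\theta<\theta_j$. If also $\theta>g(k_*)$, then (4) shows that on $F(I,k)$,

$$|\widehat u_i(k)|\le Cr<t_n,\qquad n^{-1}\phi_k(\widehat u_i(k))\ge cn^{(1+\theta)(2-k)-1}\to\infty,\qquad i\in I. \tag{20}$$

**The proof of Theorem 1** Suppose that $m_n=o(n^{g(a)}\log n)$. By (11), it suffices to prove that $W(k)=o_P(1)$ uniformly. Fix $a_1\in(a,2)$. On $G_n[a_1,2]$, this follows from Lemma 4 with $j=1$ and $g(a)<\theta<g(a_1)$.

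On $G_n[a,a_1]$, apply Lemma 4 with lower endpoint $a$, $j=2$ and $g(a)/2<\theta<g(a)$. Only the smallest residual remains to be considered. Since the derivative of $g$ is at least 1,

$$\sum_{k\in G_n[a,a_1]}n^{-g(k)}\le\frac{n^{-g(a)}}{1-n^{-1/m_n}}\le n^{-g(a)}\Big(1+\frac{m_n}{\log n}\Big)=:\Lambda_n\to0 .$$

Put $R_n=\Lambda_n^{-1/2}$. At each grid point $k$, apply (14) with $j=1$ and $t=R_nn^{-1-g(k)}$, for which $z\le2R_nn^{-g(k)}$. The sum of these bounds is $O(\Lambda_n^{1/2})$. Thus w.h.p. the smallest residual exceeds this $t$ at every grid point. Its contribution to $W(k)$ is then at most $Ct^{k-2}/n\le CR_n^{a_1-2}\to0$.

Conversely, suppose that $m_n\ge cn^{g(a)}\log n$ along a subsequence. Apply Lemma 6 with $j=1$, $k_*=a$, $B_1=R^p$ and $r=n^{-1-g(a)}$. By (4), with probability bounded away from zero, some $k\in G_n\cap U_n$ and some $i$ satisfy $|\widehat u_i(k)|\le Cr$. For $k\in U_n$,

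$$r^{k-2}/n=n^{-(1+g(a))(k-a)}\ge e^{-1-g(a)}.$$

Hence $W(k)\ge cx_ix_i'$. Since $1\le|x_i|\le C$, inequality (12) gives $\Phi(W(k))\le T_0-c$. By (11), neither $\widehat J$ nor $\operatorname{tr}\widehat V$ is uniformly consistent. □

**The proof of Theorem 2** We use the lemmas with a lower bound slightly smaller than $a$. The function $\nu$ is nonincreasing and left continuous, so $\Gamma$ is lower semicontinuous.

Fix $k\in[a,\bar a]$. Take $a_1<k$ so close to $k$ that $\nu(a_1)=\nu(k)$. Then $a_1>k_{\nu(k)+1}$. By Lemma 4, (11) and (13),

$$\operatorname{tr}\widehat V(s)\ge\sigma^2(s)T_{\nu(k)}-o_P(1)$$

uniformly in $s\in G_n[a_1,2]$. Thus, for each $\epsilon>0$, the point $k$ has a neighbourhood on whose grid points the criterion is w.h.p. at least $\Gamma(k)-\epsilon$. By compactness, for every nonempty closed $\mathcal K\subset[a,\bar a]$,

$$\inf_{G_n\cap\mathcal K}\operatorname{tr}\widehat V\ge\min_{\mathcal K}\Gamma-o_P(1). \tag{21}$$

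For the upper bound, fix $k\in[a,\bar a]$ and put $j=\nu(k)$. If $j=0$, use a grid point tending to $k$, together with (11) and (12) for $W_0=0$.

If $j\ge1$, there are points $k_*\in[a,\bar a)$ arbitrarily close to $k$ with $k_*<k_j$. For $k=a$, this uses the condition that $a$ is not a break point. Choose $\xi_l\in\mathcal X$ and finite $w_l$ for which the trace in (2) is less than $T_j+\epsilon$. Choose balls $B_l$ about the $\xi_l$ so small that this inequality persists when each $\xi_l$ varies in $B_l$.

Take $\theta\in(g(k_*),\theta_j)$. By Lemma 6 and (20), w.h.p. some $s\in G_n\cap U_n$ satisfies $W(s)\ge\sum_lw_lx_{i_l}x_{i_l}'$ with $x_{i_l}\in B_l$. By (11) and (12),

$$\operatorname{tr}\widehat V(s)\le\sigma^2(k_*)(T_j+\epsilon)+o_P(1).$$

Letting $\epsilon\to0$ and $k_*\to k$ proves the convergence of the minimum. For the assertion about $\widehat k$, apply (21) to the points at distance at least $\epsilon$ from the minimizers of $\Gamma$. □

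**The proof of Theorem 3** We begin with the upper bound in (i). Take $\theta\in(g(a),\theta_p)$, and apply Lemma 6 with $j=p$, $k_*=a$ and $r=n^{-1-\theta}$. Choose the $B_l$ to be small balls about $p$ linearly independent points of $\mathcal X$. The matrix with rows $x_i'$, $i\in I$, then has a uniformly bounded inverse.

On $F(I,k)\cap\Omega_n$, inequality (4) gives

$$|\widehat\beta(k)-\widehat\beta^I(k)|\le C\max_{i\in I}|\widehat u_i(k)-v_i^I(k)|\le Cr.$$

By (3), condition (b), and (10) with $\rho=1$,

$$\Big|\sum_{i\in I}x_i\psi_k(\widehat u_i(k))\Big|=|S_k^I(\widehat\beta(k))-S_k^I(\widehat\beta^I(k))|\le Cnr=Cn^{-\theta}.$$

Hence $|\widehat u_i(k)|^{k-1}\le Cn^{-\theta}$ for all $i\in I$. It follows that $\lambda_{\min}(\widehat J(k))\ge cn^{\theta/g(k)-1}$. Since $k\to a$ and $\widehat K$ is uniformly bounded in probability, the minimum of the criterion is at most $n^{-2(\theta/g(a)-1)+o_P(1)}$.

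For the lower bound, take $\theta>\theta_p$ and $t=n^{-\theta/(a-1)}$. Since $\theta>g(a)$, we have $nt+t^{a-1}\le2n^{-\theta}$. By (15), w.h.p. $|\widehat u(k)|_{(p)}>t$ throughout $G_n[a,2]$.

For each $k$, choose a unit vector $w$ orthogonal to the regressors of the $p-1$ smallest absolute residuals. Lemma 3 and (7) give, w.h.p. for all these $k$,

$$w'\widehat J(k)w\le C+Cn^{-1}t^{a-2}\log n\le Cn^{\theta/g(a)-1}\log n .$$

Therefore

$$\operatorname{tr}\widehat V(k)\ge\frac{\lambda_{\min}(\widehat K(k))}{(w'\widehat J(k)w)^2}\ge n^{-2(\theta/g(a)-1)-o_P(1)}.$$

Letting $\theta\to\theta_p$ in both bounds proves the rate in (i).

The exponent $-2(\theta_p/g(a)-1)$ is strictly increasing in $a$. So for any $a_1\in(a,k_p)$, the minimum over $G_n[a,2]$ is w.h.p. smaller than that over $G_n[a_1,2]$. This proves $\widehat k\xrightarrow{P}a$.

The same comparison, with $a$ and $a_1$ arbitrarily close to 1, proves $\widehat k\xrightarrow{P}1$ in (ii). The exponent tends to $-\infty$ as $a\downarrow1$, which gives the rate in (ii).

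The normal limits follow from Lemma 1. They are nondegenerate, while $\widehat V(\widehat k)\xrightarrow{P}0$. Hence the coverage tends to zero. □

**The proof of Theorem 4** If $a>k_{d+1}$, apply Lemma 4 with $j=d+1$. The terms of $W(k)$ that are not deleted sum to $o_P(1)$ uniformly. A deleted term with $|\widehat u_i(k)|\ge t_n$ is at most $Ct_n^{a-2}/n=o(1)$. The first assertion of (i) now follows from (11).

If $a<k_{d+1}$, apply Lemma 6 and (20) with $j=d+1$, $k_*=a$ and $\theta\in(g(a),\theta_{d+1})$. At some grid point, w.h.p., $d+1$ absolute residuals are at most $Cn^{-1-\theta}$. At least one of them is retained, and its weight tends to infinity. This proves the second assertion.

For (ii), note that $\widehat u_i(k)\pm h_n=u_i(\widehat\beta(k)\mp h_ne_1)$. By Lemma 1, uniformly in $k\in(1,2]$, the matrix $\widetilde J(k)$ equals

$$\frac1{2h_n}E\big[xx'\{M_k(x'(b-\beta_0)-h_n)-M_k(x'(b-\beta_0)+h_n)\}\big]\Big|_{b=\widehat\beta(k)}+O_P\Big(\frac1{\sqrt n\,h_n}\Big).$$

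The first term converges uniformly in probability to $J(k)$, by (5) and the joint continuity of the derivative of $M_k$.

For (iii), the repaired variance estimator converges uniformly to the continuous function $V$, and the spacing of the grid tends to zero. Uniqueness of $k^\circ$ gives $\widetilde k\xrightarrow{P}k^\circ$, and Lemma 1 completes the proof. □

## References

Arcones, M. A. (1996). The Bahadur–Kiefer representation of $L_p$ regression estimators. *Econometric Theory*, *12*, 257–283.

Atanane, A., Mkhadri, A., Oualkacha, K. (2026). Efficient and robust variable selection in large-scale data via $L^k$-quantile regression with distributed computation and inference. arXiv:2611.37812.

Chen, Z. (1996). Conditional $L_p$-quantiles and their application to testing of symmetry in non-parametric regression. *Statistics & Probability Letters*, *29*, 107–115.

Efron, B. (1991). Regression percentiles using asymmetric squared error loss. *Statistica Sinica*, *1*, 93–125.

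Jaeckel, L. A. (1971). Some flexible estimates of location. *Annals of Mathematical Statistics*, *42*, 1540–1552.

Jiang, Y., Lin, F., Zhou, Y. (2021). The $k$th power expectile regression. *Annals of the Institute of Statistical Mathematics*, *73*, 83–113.

Kao, Y.-C., Xu, M., Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: Adaptive rates for symmetric mean estimation. *Proceedings of the 37th Conference on Learning Theory*, PMLR 247.

Koenker, R., Bassett, G. (1978). Regression quantiles. *Econometrica*, *46*, 33–50.

Lai, P. Y., Lee, S. M. S. (2008). Ratewise efficient estimation of regression coefficients based on $L_p$ procedures. *Statistica Sinica*, *18*, 1619–1640.

Lin, F., Jiang, Y., Zhou, Y. (2024). The $k$th power expectile estimation and testing. *Communications in Mathematics and Statistics*, *12*.

Money, A. H., Affleck-Graves, J. F., Hart, M. L., Barr, G. D. I. (1982). The linear regression model: $L_p$ norm estimation and the choice of $p$. *Communications in Statistics – Simulation and Computation*, *11*, 89–109.

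Newey, W. K., McFadden, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, Vol. 4, 2111–2245. Amsterdam: Elsevier.

Newey, W. K., Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica*, *55*, 819–847.

Powell, J. L. (1991). Estimation of monotonic regression models under quantile restrictions. In *Nonparametric and Semiparametric Methods in Econometrics and Statistics*. Cambridge: Cambridge University Press.

van der Vaart, A. W. (1998). *Asymptotic statistics*. Cambridge: Cambridge University Press.
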